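# On Moving Average Approximations and Representations for Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary time series whose autocovariances vanish beyond some lag is a finite moving average. This paper asks how much of that fact survives for a homogeneous random field on $Z^n$, with any number of noise channels allowed.

If the autocovariances decay faster than every power, the field is shown to lie within mean squared error $O(r^{-7+\epsilon})$ of a moving average of order $r$, for every $\epsilon>0$. If they have compact support, adding white noise of variance $O(r^{-4+\epsilon})$ gives exactly the autocovariance of such a moving average. For every $n\ge3$, the exponents 7 and 4 are the best that hold uniformly over autocovariances of range two and variance at most one.

For $n\ge12$, a compactly supported autocovariance is exhibited that belongs to no moving average with absolutely summable coefficients. It also belongs to no function of an i.i.d. field with summable physical dependence coefficients.

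Finally, consider Gaussian fields of range two and variance at most one, observed on a cube of $N$ points. For $n\ge9$, no nonnegative combination of tapered periodograms matches the worst-case $N^{-1/2}$ sup-norm risk of flat-top estimators, even if the tapers and weights depend on the data.

**Keywords.** Flat-top lag-windows, moving averages, physical dependence, random fields, spectral factorization, sums of squares.

## 1. Introduction

Consider a real, mean zero, homogeneous random field $\{X(t),t\in Z^n\}$ with summable autocovariances $R(s)=EX(t)X(t+s)$. Its spectral density will be written
$$f(w)=\sum_{s\in Z^n}R(s)e^{-i(w\cdot s)},\qquad w\in T^n=[-\pi,\pi]^n .$$
Integrals over a torus refer to normalized measure, so that $\int f=R(0)$.

Politis and Romano (1994) proved that flat-top lag-window estimators of $f$ become more accurate as $R$ decays faster, and reach the $\sqrt N$ rate when $R$ has compact support. Two informal remarks accompany their theorems. One likens a field with compactly supported $R$ to a moving average of uncorrelated variables. The other attributes the large bias of classical estimators to their nonnegativity.

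Both remarks lead to the same question. The spectral density of a moving average is a sum of squared moduli of Fourier series, and so is an average of periodograms. How well can a given spectral density be written in that form? The question also bears on the foundations of the subject. Asymptotic theory for spectral estimators commonly assumes a linear field with absolutely summable coefficients, or a nonlinear analogue of one; see Rosenblatt (1985) and Deb, Pourahmadi and Wu (2017).

Suppose that $R$ has compact support. For $n=1$, the Fejér–Riesz theorem gives a moving average with the same range. For $n\ge2$ the order cannot in general be kept the same (Rudin (1963)). Some finite order suffices if $f>0$ (Dritschel (2004)) or if $n=2$ (Scheiderer (2006)), but for $n\ge3$ there may be none (Scheiderer (2000)). Schweiger (2022) points out the relevance of this obstruction to white noise representations of Gaussian fields.

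Less is known quantitatively. The decomposition of Fefferman and Phong (1978) yields a moving average of order $r$ with mean squared error $O(r^{-4})$. It also yields an absolutely summable representation when $n\le3$. Bach and Rudi (2023), adapting a method of Fang and Fawzi (2021), show that adding a constant of order $r^{-2}$ to $f$ produces a sum of squares of degree $r$. These are the best general bounds known to us.

In what follows, the exponents 4 and 2 are raised to 7 and 4, up to an arbitrarily small loss. The new exponents are shown to be optimal in the worst case for every $n\ge3$. It is also shown that an absolutely summable representation need not exist once $n\ge12$. Section 2 sets up the problem, Section 3 states the theorems, and Section 4 discusses their consequences and limits. The proofs are collected in the Appendix.

## 2. Moving averages and the distance to them

Write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. By a *moving average* we mean a field
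$$Y(t)=\sum_{s\in Z^n}a(s)\cdot W(t-s).\tag{1}$$
Here $W$ is a vector white noise: its components have mean zero and unit variance, and are uncorrelated across channels and sites. The coefficients $a(s)$ are real vectors with $\sum\|a(s)\|^2<\infty$. The number of channels may be finite or countable. The spectral density of $Y$ is
$$\|g(w)\|^2,\qquad\text{where } g(w)=\sum_s a(s)e^{-i(w\cdot s)}.\tag{2}$$
If $a(s)=0$ for $|s|_\infty>r$, we say that $Y$ has *order* $r$ and that $g$ has *degree* $r$. Finitely many channels then suffice. Let $\mathcal M_r$ be the convex cone of spectral densities of moving averages of order $r$.

Two measures of the distance from $X$ to this class will be used. The first is
$$\Delta_r=\inf E\big(X(0)-Y(0)\big)^2 .$$
The infimum is over moving averages $Y$ of order $r$ that are jointly homogeneous with $X$ in the second-order sense, possibly on an enlarged probability space. The second is
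$$\sigma_r^2=\inf\{\sigma^2\ge0:\ f+\sigma^2\in\mathcal M_r\}.$$
This is the least variance of an added white noise, or 'nugget', that gives the autocovariance of a moving average of order $r$.

Nonlinear filters might be expected to do better. A *Bernoulli shift* is a field $Y(t)=\Phi(\xi(t-s),s\in Z^n)$ with mean zero and finite variance, where the $\xi(t)$ are i.i.d. It is a *block factor of radius $r$* if $\Phi$ involves only $|s|_\infty\le r$. Let $Y^*$ be obtained by replacing $\xi(0)$ with an independent copy. The *physical dependence coefficients* are
$$\delta_Y(t)=\big(E(Y(t)-Y^*(t))^2\big)^{1/2}.$$
Their summability is the basic assumption of Wu (2005) and of El Machkouri, Volný and Wu (2013).

The following lemma shows that nonlinearity does not help here. Part (a) rests on the usual martingale projections, and part (b) on the spectral formula of Gray, Neuhoff and Shields (1975).

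**Lemma 1** *(a) The spectral density of a Bernoulli shift $Y$ has the form (2) with $\|a(t)\|\le\delta_Y(t)$ for all $t$. In particular, the spectral density of a block factor of radius $r$ belongs to $\mathcal M_r$.*

*(b) One has*
$$\Delta_r=\inf_{h\in\mathcal M_r}\int\big(\sqrt f-\sqrt h\big)^2 .\tag{3}$$
*Moreover, $E(X(0)-Y(0))^2\ge\Delta_r$ for every block factor $Y$ of radius $r$ that is jointly homogeneous with $X$.*

## 3. Accuracy of moving average descriptions

We use two of the conditions of Politis and Romano (1994), under their labels and with all directions scaled alike.

*Condition $C_1$:* $|R(s)|\le B(1+|s|_\infty)^{-K}$ for all $s$, where $B>0$ and $K>n$.

*Condition $C_3$:* $R(s)=0$ whenever $|s|_\infty>q$. The integer $q\ge1$ is called the range.

Condition $C_3$ implies Condition $C_1$ for every $K$, and so does exponential decay, which is their Condition $C_2$. No lower bound on $f$ is assumed.

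**Theorem 1** *Let $n\ge1$ and $\epsilon>0$.*

*(a) There is a $K=K(n,\epsilon)$ such that, under Condition $C_1$, for every $r\ge1$ some $h\in\mathcal M_r$ satisfies*
$$\int|f-h|\le Cr^{-7+\epsilon},\qquad \sup_w|f(w)-h(w)|\le Cr^{-4+\epsilon}.$$
*Consequently $\Delta_r\le Cr^{-7+\epsilon}$. Here $C$ depends only on $n,\epsilon,B$.*

*(b) Under Condition $C_3$ with $R(0)\le1$, one has $\sigma_r^2\le Cr^{-4+\epsilon}$ for all $r\ge16nq$. Here $C$ depends only on $n,\epsilon,q$.*

**Theorem 2** *(a) Let $n\ge3$. There is a $c>0$ such that, for every $r\ge1$, some Gaussian field satisfying Condition $C_3$ with $q=2$ and $R(0)\le1$ has*
$$\Delta_r\ge cr^{-7},\qquad \sigma_r^2\ge\inf_{h\in\mathcal M_r}\sup_w|f(w)-h(w)|\ge cr^{-4}.$$

*(b) Let $n\ge4$ and $\epsilon>0$. There is a single Gaussian field satisfying Condition $C_3$, with range depending on $\epsilon$, such that $\Delta_r\ge cr^{-7-\epsilon}$ and $\sigma_r^2\ge cr^{-4}$ for some $c>0$ and all $r\ge1$.*

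We turn to exact representations of infinite order.

**Theorem 3** *Let $n\ge12$, and let $m$ be the largest multiple of 8 not exceeding $n-4$. There is an autocovariance $R$ on $Z^n$, satisfying Condition $C_3$ with $q=4$, with the following property. Suppose that $p=1$, or that*
$$\frac12+\frac8{m+8}<\frac1p<1 .\tag{4}$$
*Then every moving average (1) with autocovariance $R$ has $\sum_s\|a(s)\|^p=\infty$. Every Bernoulli shift $Y$ with autocovariance $R$ has $\sum_t\delta_Y(t)^p=\infty$.*

The last theorem concerns estimation. Let $\mathcal G_q$ be the class of Gaussian fields with $R(0)\le1$ that satisfy Condition $C_3$ with range $q$. Suppose that the field is observed on a cube of $N$ points.

**Theorem 4** *Let $n\ge3$, $q\ge2$ and $\epsilon>0$. There are constants $c,C>0$ such that, for all large $N$ and all $r\ge1$,*
$$c\big(N^{-1/2}+r^{-4}\big)\le\inf_{\hat f}\ \sup_{\mathcal G_q}\ E\sup_w|\hat f(w)-f(w)|\le C\big(N^{-1/2}+r^{-4+\epsilon}\big),$$
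*where the infimum is over all estimators with values in $\mathcal M_r$.*

Theorems 1 and 2 show that, for $n\ge3$, moving average approximation saturates. The flat-top bias keeps improving as $f$ becomes smoother, whereas the worst-case exponents 7 and 4 cannot be exceeded even for trigonometric polynomials.

The number 7 comes from Hilbert's (1888) list of the cases in which nonnegative polynomials are sums of squares. Across a set of codimension one there is no obstruction. Across a set of codimension two, Hilbert's theorem on quartics gives a local error of about $r^{-5}$ on a volume $r^{-2}$. In codimension three a quartic may fail to be a sum of squares, which costs $r^{-4}$ on a volume $r^{-3}$.

Theorem 3 should be compared with the known positive result. A nonnegative function with bounded derivatives up to order four is a finite sum of squares of functions with Lipschitz first derivatives (Fefferman and Phong (1978); see Bony (2005) for this formulation). Under Condition $C_3$ there is therefore a factorization (2) of $f$ with $\sum|s|^4\|a(s)\|^2<\infty$. By Hölder's inequality, its coefficients are $p$-summable when $1/p<1/2+2/n$. Theorem 3 shows that, for $n\ge12$ and $p\ge1$, this can fail when $1/p>1/2+8/(n-3)$. So the guaranteed gain over square summability has exact order $1/n$, and no fixed $p<2$ works in all dimensions.

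## 4. Practical comments and conclusions

**4.1. The price of nonnegativity.** Politis and Romano (1994) observe that nonnegativity itself is free, since an estimator may be replaced by its positive part. Theorem 4 shows that nonnegativity obtained by *adding squares* has a price.

A tapered periodogram of a block with sides at most $2r+1$ belongs to $\mathcal M_r$. So does any nonnegative combination of such periodograms, even if the real tapers and the weights depend on the data. This covers the Bartlett, Welch and multitaper estimators. Fitted moving average models of order $r$ belong to $\mathcal M_r$ as well.

In the setting of Theorem 4, the rate $N^{-1/2}$ therefore requires $r\ge cN^{1/8}$. It is attained by some estimator in $\mathcal M_r$ once $r\ge N^{1/8+\epsilon}$. A block cannot be wider than the sample, so periodogram averages have worst-case risk at least $cN^{-4/n}$. For $n\ge9$ they all miss the rate that a flat-top window attains with a fixed bandwidth.

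**4.2. Standard dependence assumptions.** The Gaussian field with the autocovariance of Theorem 3 is 4-dependent, so all its mixing coefficients vanish beyond lag four. Yet no field with the same second moments is covered by a theory that assumes summable linear or physical dependence coefficients. Finitely dependent processes that are not block factors have long been known (Burton, Goulet and Meester (1993)). Here the autocovariance alone excludes every summable representation.

The obstructions come from zeros and near-zeros of $f$. If $f$ is smooth and positive, then $\sqrt f$ is smooth and supplies a rapidly decaying filter. The constants in that argument depend on $\min f$, while those in Theorem 1 do not.

**4.3. Questions left open.** We do not know whether Condition $C_3$ guarantees an absolutely summable representation for $4\le n\le11$. The exponents in Theorem 1 are not claimed to be sharp for $n=2$, and the loss $\epsilon$ has not been removed. The approximating filters in Theorem 1 use more channels as $r$ grows, and they are not shown to be truncations of one infinite filter.

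## Appendix: Technical proofs

The letters $c,C$ denote positive constants that may change from line to line. Two elementary facts will be used repeatedly.

First, complex coefficients are harmless. Suppose that $g$ has degree $r$ and coefficients in a complex Hilbert space. Treat the real and imaginary parts of its coefficients as separate channels. The parallelogram law then gives
$$\tfrac12\big(\|g(w)\|^2+\|g(-w)\|^2\big)\in\mathcal M_r.\tag{5}$$

Second, the squared norm of a Hilbert space valued polynomial is a sum of squares of real polynomials of no larger degree. By the Gram matrix representation, the number of squares can be bounded in terms of the degree and the number of variables. For the same reason, the sums of squares of a given degree form a closed cone.

PROOF OF LEMMA 1. (a) Order $Z^n$ lexicographically, and put
$$\Pi_u=E[\,\cdot\mid\xi(v),v\le u]-E[\,\cdot\mid\xi(v),v<u].$$
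These are mutually orthogonal projections. They sum to the identity on mean zero functions of finitely many $\xi(v)$, and hence on all square integrable mean zero functions of $\xi$.

Let $a(t)=\Pi_0Y(t)$, regarded as a vector in a separable Hilbert space. By homogeneity,
$$EY(0)Y(s)=\sum_u\langle\Pi_uY(0),\Pi_uY(s)\rangle=\sum_t\langle a(t),a(t+s)\rangle ,$$
which gives (2). Also $a(t)=E[Y(t)-Y^*(t)\mid\xi(v),v\le0]$, so $\|a(t)\|\le\delta_Y(t)$.

(b) If $Y$ is jointly homogeneous with $X$ and has spectral density $h$, their cross-spectral density is at most $\sqrt{fh}$ in modulus. Hence $E(X(0)-Y(0))^2\ge\int(\sqrt f-\sqrt h)^2$. By part (a), this applies to block factors too.

Conversely, let $h=\|g\|^2\in\mathcal M_r$. Write $X$ as the output of the filter $\sqrt f$ applied to a scalar white noise $W_0$, supplying independent Gaussian noise on $\{f=0\}$ if necessary. Let $u=g/\|g\|$, taken to be a fixed real unit vector where $g=0$. Let $W_1$ be an independent vector white noise, and define in the frequency domain
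$$W=\bar uW_0+(I-\bar uu^T)W_1 .$$
Since $\bar uu^T$ is an orthogonal projection and $u(-w)=\overline{u(w)}$, the field $W$ is a real vector white noise. Also $g^TW=\sqrt h\,W_0$. This moving average has mean squared distance $\int(\sqrt f-\sqrt h)^2$ from $X$. **Q.E.D.**

Theorem 1 needs two lemmas. A *bounded family* will mean a set of smooth nonnegative functions on a fixed ball about $0\in R^k$, with derivatives of each order bounded uniformly over the set. The rescaling and the removal of one variable in the next proof are the method of Fefferman and Phong (1978).

**Lemma 2** *Let $\nu>0$ be arbitrary if $k\le1$, let $\nu=5$ if $k=2$, and let $\nu=4$ if $k\ge3$. For every bounded family in $k$ variables and every $\epsilon>0$, there are $D$ and $C$ with the following property. For each member $F$ and each small $\delta>0$, some real vector polynomial $g$ of degree at most $D$ satisfies*
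$$\big|F(v)-\|g(v)\|^2\big|\le C\delta^{\nu-\epsilon}\qquad\text{for }|v|\le\delta .$$

PROOF. The case $k=0$ is trivial. For $k=1$, add $Cv^{2j}$ to the Taylor polynomial of degree $2j-1$. For large $C$ the result is nonnegative on the whole line, and is therefore a sum of two squares. Thus, for any $j$,
$$F(v)=\|g(v)\|^2+O(|v|^{2j}).\tag{6}$$

For $k\ge2$ we use induction on $k$. Since $\epsilon$ is arbitrary, it is equivalent to obtain error $O(\delta^\nu)$ on $|v|\le\delta^{1+\epsilon}$. In this form the assertion is trivial, with $g=0$, when $\delta$ is bounded away from zero.

After fixed rescalings, we may assume that the domain is the unit ball and that
$$\rho=\max\big(\delta,\ F(0)^{1/4},\ \|\nabla^2F(0)\|^{1/2}\big)\le1 .$$
Put $F_\rho(v)=\rho^{-4}F(\rho v)$. Its value and Hessian at zero are bounded, as are its derivatives of order four and above. Nonnegativity at $\pm v$ then bounds the odd part of its cubic Taylor polynomial on the unit ball. So the $F_\rho$ form a bounded family.

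*Case 1: $\rho>\delta$.* We must approximate $F_\rho$ on $|v|\le\delta^{1+\epsilon}/\rho$. This radius is at most $\min(\delta^\epsilon,(\delta/\rho)^{1+\epsilon})$. On such a ball, a function with bounded derivatives differs by $O(\delta^5)$ from its Taylor polynomial of degree $D\ge5/\epsilon$.

Fix a small $c_0>0$. If $F_\rho(0)\ge c_0$, apply this observation to $\sqrt{F_\rho}$, and we are done.

Otherwise $\|\nabla^2F_\rho(0)\|=1$. Nonnegativity gives $|\nabla F_\rho(0)|\le C\sqrt{c_0}$. Applied at $\pm v$ with $|v|=c_0^{1/4}$, it also shows that every eigenvalue of the Hessian is at least $-C\sqrt{c_0}$. After a rotation, therefore, $\partial_k^2F_\rho(0)=1$.

Write $v=(v',v_k)$. On a fixed small ball, the implicit function theorem solves $\partial_kF_\rho=0$ by $v_k=\omega(v')$. Taylor's formula gives
$$F_\rho(v)=U(v)\big(v_k-\omega(v')\big)^2+F_1(v'),\qquad F_1(v')=F_\rho(v',\omega(v')).$$
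Here $U\ge1/4$, and $U$ and $\omega$ have bounded derivatives. The first term is thus the square of a function with bounded derivatives, and is handled as before.

The $F_1$ form a bounded family in $k-1$ variables. If $k=2$, formula (6) with large $j$ approximates $F_1$ within $O(\delta^5)$. If $k\ge3$, the induction hypothesis at scale $\delta/\rho$ gives error $O((\delta/\rho)^4)$. Multiplying by $\rho^4$ finishes this case.

*Case 2: $\rho=\delta$.* Now the derivatives of $F$ at zero of order $j\le4$ are $O(\delta^{4-j})$. So $F=O(\delta^4)$ on $|v|\le\delta$, and $g=0$ suffices for $k\ge3$.

For $k=2$, let $P_4$ be the quartic Taylor polynomial of $F$. We claim that
$$P_4(v)+C\delta(\delta^4+|v|^4)\ge0\qquad\text{for all }v\in R^2.\tag{7}$$
Restrict $F$ to a line $v=\tau e$, $|e|=1$, and add $C\tau^6$ to its quintic Taylor polynomial. For large $C$ this sextic is nonnegative on $R$. It therefore equals $|b_0+b_1\tau+b_2\tau^2+b_3\tau^3|^2$ for some complex $b_j$.

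The sextic is $O(1)$ on $[-1,1]$ and $O(\delta^4)$ on $[-\delta,\delta]$. Hence $b_3=O(1)$, $b_0=O(\delta^2)$ and $b_1=O(\delta)$. Comparing terms of degree at most four,
$$P_4(\tau e)=|b_0+b_1\tau+b_2\tau^2|^2+2\,\mathrm{Re}(b_0\bar b_3)\tau^3+2\,\mathrm{Re}(b_1\bar b_3)\tau^4\ \ge\ -C(\delta^2|\tau|^3+\delta\tau^4).$$
This proves (7).

By Hilbert (1888), a nonnegative polynomial of degree at most four in two variables is a sum of squares of quadratics. This applies to the left side of (7), which differs from $F$ by $O(\delta^5)$ on $|v|\le\delta$. **Q.E.D.**

The next lemma uses standard properties of semialgebraic sets; see van den Dries (1998) for (S1) and (S2), and Yomdin and Comte (2004) for (S3). 'Bounded complexity' means that the number and degrees of the defining polynomials are bounded, whatever their coefficients.

* **(S1)** A fixed first-order construction preserves bounded complexity. A semialgebraic family of nonempty sets has a semialgebraic selection of bounded complexity. Finite fibers have bounded cardinality.
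* **(S2)** A set of dimension at most $d$ is a $d$-dimensional $C^1$ manifold outside a subset of dimension less than $d$. A function on an open subset of $R^d$ is $C^j$ outside such a subset. The boundary of a subset of $R^d$ has dimension less than $d$, and $\dim(\bar S\setminus S)<\dim S$ for nonempty $S$.
* **(S3)** If $Z\subset[-1,1]^n$ has bounded complexity and dimension at most $n-k$, its $\delta$-neighborhood has volume $O(\delta^k)$ as $\delta\to0$.

We also need the following consequence, whose proof uses a device of Gromov (1987).

* **(S4)** Let $\varphi$ be a semialgebraic function of bounded complexity on a bounded open set $U\subset R^d$, with $|\varphi|\le C$, and fix $J$. There is a closed set $S\supset\partial U$, of bounded complexity and dimension less than $d$, such that $|\partial^\alpha\varphi(u)|\le C\,\mathrm{dist}(u,S)^{-|\alpha|}$ on $U\setminus S$ for $|\alpha|\le J$.

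To see this, choose finitely many directions $e$ such that the $\partial_e^j$ span the derivatives of order $j$, for each $j\le J$. Let $S$ consist of $\partial U$, the closure of the set where $\varphi$ is not $C^{J+1}$, and the boundaries of the sets $\{\pm\partial_e^j\varphi>0\}$, $j\le J+1$. On a ball avoiding $S$, each $\partial_e^j\varphi$ with $j\le J$ is monotone in direction $e$. It therefore lies between the forward and backward difference quotients of $\partial_e^{j-1}\varphi$. Induction on $j$, with steps of length $\mathrm{dist}(u,S)/(2J)$, gives (S4).

**Lemma 3** *Fix $\epsilon>0$ and $J$. Let $P$ be a polynomial of bounded degree with bounded coefficients, nonnegative on $[-2,2]^n$. For each small $\delta>0$ there is a function $\mathcal E\ge0$ on $R^n$ with*
$$\sup\mathcal E\le C\delta^{4-\epsilon},\qquad\int\mathcal E\le C\delta^{7-\epsilon},$$
*and with the following property. On every ball of radius $\delta$ centered in $[-1,1]^n$, some vector function $G$ satisfies*
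$$\big|P-\|G\|^2\big|\le\mathcal E,\qquad\|\partial^\alpha G\|\le C\delta^{-|\alpha|}\quad(|\alpha|\le J).\tag{8}$$
*The constant depends only on $n,\epsilon,J$ and the bounds on $P$.*

PROOF. Put $Z_0=[-1,1]^n$ and $A_0=0$. We construct closed semialgebraic sets $Z_1,Z_2,Z_3\subset Z_0$ of bounded complexity, with $\dim Z_k\le n-k$, and constants $A_1,A_2,A_3$. The sets may depend on $P$ and $\delta$, and $Z_k$ is empty if $k>n$. For $k=0,1,2$ they will satisfy the following statement.

$(*)$ If $\mathrm{dist}(x,Z_k)\le A_k\delta$ and $\mathrm{dist}(x,Z_{k+1})>A_{k+1}\delta$, then (8) holds on the ball of radius $\delta$ about $x$, with $C\delta^{7-k-\epsilon}$ in place of $\mathcal E$.

Suppose that $Z_k$ is given, and let $d=n-k$. If $d\le0$, take $Z_{k+1}$ empty and apply Lemma 2 directly. Assume now that $d\ge1$.

*Decomposition into graphs.* At each point where $Z_k$ is a $d$-dimensional $C^1$ manifold, choose the first coordinate projection onto $R^d$ whose Jacobian on the tangent space is largest in modulus. By Cramer's rule, the tangent space is the graph of a matrix with entries bounded by one.

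The points assigned to a given projection have discrete, and hence finite, fibers. Order each fiber lexicographically and apply (S1) and (S2). This expresses $Z_k$, apart from a set of dimension less than $d$, as a bounded number of graphs
$$\{(u,\psi(u)):u\in U\}.$$
Here $U\subset R^d$ is open, $\psi$ is $C^1$, and $|\partial_i\psi_j|\le1$. Put the closure of the exceptional set into $Z_{k+1}$. When $k=0$, the coordinate $\psi$ is simply absent.

*Approximation across a graph.* The functions $v\mapsto P(u,\psi(u)+v)$ form a bounded family in $k$ variables. By Lemma 2, for each $u\in U$ there is a vector polynomial $g_u$, of bounded degree and with a bounded number of components, such that
$$\big|P(u,\psi(u)+\delta v)-\|g_u(v)\|^2\big|\le C\delta^{7-k-\epsilon}\qquad\text{for }|v|\le(n+1)(A_k+1).\tag{9}$$
Its coefficients are bounded, because $\|g_u\|$ is bounded on the unit ball.

For fixed $\delta$, condition (9) is semialgebraic of bounded complexity. By (S1), the coefficients may be chosen as semialgebraic functions of $u$. Apply (S4) to them and to the $\partial_i\psi_j$, and let $S$ be the union of the resulting sets. Add to $Z_{k+1}$ the part of the closure of the graph that lies over $S$. By (S2), this part has dimension less than $d$.

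*Verification of $(*)$.* Take $A_{k+1}=A_k+(n+1)(A_k+2)$. A point of $Z_k$ nearest to $x$ lies outside $Z_{k+1}$, so it has the form $z=(u,\psi(u))$ with $u\in U\setminus S$. The open ball about $u$ of radius $\mathrm{dist}(u,S)$ lies in $U$, and $\psi$ is $n$-Lipschitz there. Moving towards a nearest point of $S$ gives
$$\mathrm{dist}(z,Z_{k+1})\le(n+1)\,\mathrm{dist}(u,S).$$
Hence $\mathrm{dist}(u,S)\ge(A_k+2)\delta$.

Any point $(u',y)$ within $\delta$ of $x$ therefore satisfies $\mathrm{dist}(u',S)\ge\delta$ and $|y-\psi(u')|\le(n+1)(A_k+1)\delta$. Define
$$G(u',y)=g_{u'}\big((y-\psi(u'))/\delta\big).$$
By (S4), derivatives of order $j\le J$ of the coefficients and of the argument are $O(\delta^{-j})$. The chain rule and (9) now give $(*)$.

*Conclusion.* Given $x\in Z_0$, let $k\le3$ be the largest index with $\mathrm{dist}(x,Z_k)\le A_k\delta$. If $k\le2$, use $(*)$. If $k=3$, apply Lemma 2 in all $n$ variables, with error $C\delta^{4-\epsilon}$. The derivative bounds then hold because $G$ is a polynomial of bounded degree that is bounded on the ball. So (8) holds with
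$$\mathcal E(x)=C\sum_{k=0}^3\delta^{7-k-\epsilon}\,1\{\mathrm{dist}(x,Z_k)\le(A_k+1)\delta\}.$$
The bound on $\int\mathcal E$ follows from (S3). **Q.E.D.**

PROOF OF THEOREM 1. (a) We may take $\epsilon$ small and $r$ large. Put $\ell=r^{-\epsilon}$ and $\delta=r^{-1+2\epsilon}$. Choose integers $D\ge7/\epsilon$ and $J\ge(n+7)/\epsilon$, and take $K>n+D$. Then $f$ has bounded derivatives up to order $D$.

Cover $T^n$ by $O(\ell^{-n})$ cubes $w_0+\ell[-1,1]^n$. For each cube, let $P(x)$ be the Taylor polynomial of degree $D-1$ of $f(w_0+\ell x)$, plus $C\ell^D$. For suitable $C$, this polynomial is nonnegative on $[-2,2]^n$ and differs there from $f(w_0+\ell x)$ by $O(r^{-7})$. Apply Lemma 3 to each $P$.

Next cover $T^n$ by balls of radius $\ell\delta$ with bounded overlap. Take smooth real functions $\chi_i$ supported in them, with $\sum\chi_i^2=1$ and $|\partial^\alpha\chi_i|\le C(\ell\delta)^{-|\alpha|}$. Assign each ball to a cube containing its center. Let $G_i$ be the function given by Lemma 3, expressed in the variable $w$.

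Form the long vector $G=(\chi_iG_i)_i$. Since $\|G\|^2=\sum\chi_i^2\|G_i\|^2$, and each cube contributes $O(\ell^n\delta^{7-\epsilon})$ to the integrated error,
$$\int\big|f-\|G\|^2\big|\le C\delta^{7-\epsilon},\qquad\sup\big|f-\|G\|^2\big|\le C\delta^{4-\epsilon}.$$

The function $G$ is bounded, and its Fourier coefficient at $t\ne0$ has norm at most $C(\ell\delta|t|)^{-J}$. Its partial sum $g$ over $|t|_\infty\le r$ therefore satisfies
$$\sup\|G-g\|\le Cr^n(\ell\delta r)^{-J}=Cr^{n-\epsilon J}\le Cr^{-7}.$$

Define $h$ by (5). Since $f$ is even, $\int|f-h|\le Cr^{-7+15\epsilon}$ and $\sup|f-h|\le Cr^{-4+9\epsilon}$. Renaming $\epsilon$ gives the two bounds. The bound on $\Delta_r$ follows from (3) and the inequality $(\sqrt f-\sqrt h)^2\le|f-h|$.

(b) Let $r'=\lfloor r/(16n)\rfloor$ and $d=2r'\ge q$. By part (a), some $h\in\mathcal M_{r'}$ has $\sup|f-h|\le\eta$, where $\eta=Cr^{-4+\epsilon}$. The even trigonometric polynomial $u=f-h+2\eta$ has degree $d$ and takes values in $[\eta,3\eta]$. It is enough to show that $u\in\mathcal M_r$. As in Dritschel (2004), we do this by inverting Bartlett's window.

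On $[-d,d]$ one has
$$|t|=\frac d2-\frac{4d}{\pi^2}\sum_{k\ge1,\ k\text{ odd}}k^{-2}\cos(\pi kt/d).$$
On polynomials of degree $d$, the Fourier multiplier $|t_j|$ is thus a combination of translations of total weight $d$. Let $\tilde u$ be obtained by dividing the coefficients of $u$ by $\prod_j(1-|t_j|/r)$. A Neumann series gives
$$\sup|\tilde u-u|\le3\eta\big((1-d/r)^{-n}-1\big)\le3\eta/7,$$
so $\tilde u\ge0$. Therefore
$$u(w)=\int r^{-n}\Big|\sum_{0\le t_j<r}e^{-i(w-w')\cdot t}\Big|^2\tilde u(w')\,dw'$$
is the squared norm of a Hilbert space valued trigonometric polynomial of degree $r$. By (5), $u\in\mathcal M_r$. Hence $f+2\eta\in\mathcal M_r$. **Q.E.D.**

Both remaining constructions use the form of Choi and Lam (1977),
$$Q(z)=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4 .$$
It is nonnegative by the arithmetic–geometric mean inequality. It is not a sum of squares of quadratic forms: these could contain only $z_1z_2$, $z_2z_3$, $z_3z_1$ and $z_4^2$, and no product of two such monomials is $z_1z_2z_3z_4$. By homogenization, $Q(v,1)$ is not a sum of squares of quadratics in $v\in R^3$.

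PROOF OF THEOREM 2. Rescaled forms of this kind were used by Bony, Broglia, Colombini and Pernazza (2006) to obstruct smooth decompositions. We need a version for trigonometric polynomials. On $T^3$, let
$$f_\tau(w)=Q(\cos w_1,\cos w_2,\cos w_3,\tau).$$
We claim that there are $c,\gamma>0$ with the following property. If $0<\tau\le\gamma/r$, if $g$ is a vector trigonometric polynomial of degree $r$, and if $e=\|g\|-\sqrt{f_\tau}$, then
$$\int e^2\ge c\tau^7,\qquad\sup e^2\ge c\tau^4.\tag{10}$$

Take $\gamma\le1/2$, and put $w_0=(\pi/2,\pi/2,\pi/2)$ and
$$b=\min\big(\tau^{-2}\sup|e|,\ \tau^{-7/2}\|e\|_2\big).$$
Let $\varphi$ be a Schwartz function whose Fourier transform equals one on $[-1,1]^3$. Then $g$ equals its convolution over $R^3$ with $r^3\varphi(r\,\cdot)$. Also
$$\|g(w)\|\le C(|w-w_0|+\tau)^2+|e(w)|\qquad\text{for all }w\in R^3 .$$
Differentiate the convolution three times. Estimate the term containing $e$ either by its supremum or by the Cauchy–Schwarz inequality. For $|w-w_0|\le\tau$ this gives
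$$\|\nabla^3g(w)\|\le Cr+Cr^3\min\big(\sup|e|,\ r^{3/2}\|e\|_2\big)\le C(\gamma+b)/\tau .$$

Let $G(v)$ be the quadratic Taylor polynomial at zero of $\tau^{-2}g(w_0-\tau v)$. On $|v|\le1$ we have $\tau^{-4}f_\tau(w_0-\tau v)=Q(v,1)+O(\tau^2)$. It follows that
$$\Big|\,\|G(v)\|-\sqrt{Q(v,1)}\,\Big|\le\tau^{-2}|e(w_0-\tau v)|+C(\gamma+b).$$
The right side has $L^2$ norm at most $C(\gamma+b)$ on the unit ball. The left side has $L^2$ norm at least an absolute constant $\kappa>0$, since otherwise $Q(v,1)$ would be a limit of sums of squares of quadratics. For small $\gamma$ we obtain $b\ge c$, which is (10).

For (a), regard $f_\tau$, with $\tau=\gamma/r$, as a function on $T^n$. It is even and nonnegative, has degree two, and has integral $3/4+\tau^4\le1$. So it is the spectral density of a Gaussian field of the required kind. Given $h=\|g\|^2\in\mathcal M_r$, apply (10) with the last $n-3$ coordinates fixed. Then use (3) and $|f-h|\ge(\sqrt f-\sqrt h)^2$.

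For (b), choose an integer $k\ge1/\epsilon$ and let
$$f(w)=Q(\cos w_1,\cos w_2,\cos w_3,\cos^kw_4).$$
The set of $w_4$ with $\gamma/(2r)\le\cos^kw_4\le\gamma/r$ has measure at least $cr^{-1/k}$. Applying (10) on these slices gives $\Delta_r\ge cr^{-7-1/k}$ and $\sigma_r^2\ge cr^{-4}$. **Q.E.D.**

PROOF OF THEOREM 3. We make $f$ behave like $Q$ across a curved manifold. Curvature forces a summable Fourier series to have transverse derivatives after averaging along the manifold, and these derivatives would make a form close to $Q$ a sum of squares. This effect of curvature underlies the failure of spectral synthesis found by Schwartz (1948). The smoothing step follows ideas of Varopoulos (1966) and Domar (1971), and the interpolation follows Tomas (1975).

By Lemma 1(a), it suffices to construct an even nonnegative trigonometric polynomial $f$ of degree four that cannot equal $\|g\|^2$ almost everywhere when
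$$g(w)=\sum_ta(t)e^{it\cdot w},\qquad a\in\ell^p(Z^n;H),$$
with $H$ a separable Hilbert space.

We may assume that $n=m+4$. For larger $n$, use the same $f$, constant in the extra variables. Averaging over those variables replaces $a$ by the $\ell^2(H)$-valued sequence $t\mapsto(a(t,t'))_{t'}$, which is still in $\ell^p$ because $p\le2$.

*Step 1: the spectral density.* Write $w=(x,y)\in T^m\times T^4$, and split $x$ into blocks $u_1,v_1,\dots,u_{m/8},v_{m/8}$ of four coordinates each. For $u\in T^4$, let $\mathbf c(u)$ be the quaternion whose components are the cosines of the coordinates of $u$. Using quaternion multiplication, define
$$B(x)=\sum_{j=1}^{m/8}\mathbf c(u_j)\mathbf c(v_j),\qquad f(x,y)=Q\big(\mathbf c(y)-B(x)\big).\tag{11}$$
This function is even and nonnegative, and has degree at most four in each variable.

Near $x_0=(\pi/2,\dots,\pi/2)$, put $\psi(x)=\arccos B(x)$ componentwise. The quadratic Taylor term of $\psi$ at $x_0$ is $-\sum_j u_j'v_j'$, where primes denote displacements from $x_0$. The quaternion norm is multiplicative, so the bilinear form $\lambda\cdot(u'v')$ has a matrix equal to $|\lambda|$ times an orthogonal matrix. Hence, for every $\lambda\in R^4$, the Hessian of $\lambda\cdot\psi$ at $x_0$ is $|\lambda|$ times a symmetric orthogonal matrix.

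Fix a small ball about $x_0$ on which this Hessian stays within $|\lambda|/4$ of its value at $x_0$, for all $\lambda$. Let $\chi$ be a smooth real function supported in a smaller concentric ball, with $\int_{R^m}\chi^2=1$. For $z\in T^4$, define
$$\Psi(z)=\int\chi(x)^2f(x,\psi(x)+z)\,dx=Q_\chi(z)+O(|z|^5),\tag{12}$$
where
$$Q_\chi(z)=\int\chi(x)^2\,Q\big(z_1\sin\psi_1(x),\dots,z_4\sin\psi_4(x)\big)\,dx .$$
As the support of $\chi$ shrinks, $Q_\chi$ tends to $Q$. We may therefore fix $\chi$ so that $Q_\chi$ is not a sum of squares.

*Step 2: two oscillatory estimates.* Suppose that a real phase $\Phi$ has Hessian within $1/2$ of a fixed orthogonal matrix on our ball. For a smooth amplitude $\beta$ supported in the smaller ball,
$$\Big|\int e^{i\mu\Phi}\beta\Big|\le C\mu^{-m/2}\qquad(\mu>0).\tag{13}$$
The constant depends only on bounds for finitely many derivatives of $\beta$ and of the Hessian. Indeed, the squared modulus is a double integral with phase $\mu(\Phi(x+h)-\Phi(x))$. The $x$-gradient of this difference has length at least $|h|/2$, and its $x$-derivatives of positive order are $O(|h|)$. Integration by parts bounds the inner integral by $C(1+\mu|h|)^{-m-1}$, and (13) follows.

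For $t=(\xi,\lambda)\in Z^m\times Z^4$, let
$$e_t(x)=\chi(x)e^{i(\xi\cdot x+\lambda\cdot\psi(x))}\in L^2(R^m).$$
Fix a smooth probability density $\varphi$ on the unit ball. For small $\eta>0$, let $S_\eta$ be convolution with $\eta^{-m}\varphi(\cdot/\eta)$, and let $S_0$ be the identity. Each $S_\eta$ is a contraction on $L^2$.

By (13), the Fourier transform of $e_t$ is bounded by $C|\lambda|^{-m/2}$. Plancherel's theorem then gives, for $\eta>0$ and $\lambda\ne0$,
$$\|S_\eta e_t\|_2\le C(\eta|\lambda|)^{-m/2}.\tag{14}$$

We also claim that, uniformly in small $\eta\ge0$,
$$|\langle S_\eta e_t,S_\eta e_{t'}\rangle|\le C(1+|\lambda-\lambda'|)^{-m/2}.\tag{15}$$
We may assume that $\mu=|\lambda-\lambda'|\ge1$. Fix a small $c_1>0$. If $\eta|\lambda|\ge c_1\mu$, then (15) follows from (14) and $\|S_\eta e_{t'}\|_2\le1$.

Otherwise, write the inner product as an average, over $|h|\le2\eta$, of $\int e_t(x+h)\overline{e_{t'}(x)}\,dx$. Up to an affine function, the phase of this integral is $\mu$ times
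$$\frac{\lambda-\lambda'}{\mu}\cdot\psi(x)+\frac\lambda\mu\cdot\big(\psi(x+h)-\psi(x)\big).$$
Each derivative of the second term is $O(c_1)$. For small $c_1$, estimate (13) applies and proves (15).

*Step 3: transverse smoothness.* For $a\in\ell^2(Z^n;H)$ with Fourier series $g$, define
$$\Gamma^a_\eta(z)=S_\eta\big[\chi(\cdot)\,g(\cdot,\psi(\cdot)+z)\big]=\sum_te^{i\lambda\cdot z}\,(S_\eta e_t)\,a(t)\ \in L^2(R^m;H).$$
By Fubini's theorem, this is defined for almost every $z\in T^4$, and
$$\int\|\Gamma^a_\eta(z)\|^2dz\le C\|a\|_2^2.\tag{16}$$
We claim that, for finitely supported $a$ and $b$,
$$\big\|\langle\Gamma_\eta^a,\Gamma_\eta^b\rangle\big\|_{C^4(T^4)}\le C\|a\|_p\|b\|_p\qquad\text{uniformly in small }\eta\ge0,\tag{17}$$
$$\|\Gamma^a_\eta\|_{C^2(T^4)}\le C_\eta\|a\|_p\qquad\text{for each small }\eta>0.\tag{18}$$
For $p=1$, these follow from (15) and (14) by termwise differentiation, since $m/2\ge4$.

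Under (4), put $\theta=2/p-1$, so that $\theta>16/(m+8)$. For $j\ge0$, let $V_j$ retain the $z$-frequencies $\lambda$ with $2^j\le1+|\lambda|<2^{j+1}$. There are $O(2^{4j})$ of them. For fixed $z$ and $|\alpha|\le4$, the quantity $|\partial^\alpha V_j\langle\Gamma^a_\eta,\Gamma^b_\eta\rangle(z)|$ is bounded by each of
$$C2^{j(4-m/2)}\|a\|_1\|b\|_1\qquad\text{and}\qquad C2^{8j}\|a\|_2\|b\|_2 .$$
The first bound comes from (15). The second holds because (16) bounds every Fourier coefficient by $C\|a\|_2\|b\|_2$. The Riesz–Thorin theorem for Hilbert space valued sequences now gives the bound
$$C2^{j(8-\theta(4+m/2))}\|a\|_p\|b\|_p .$$
The exponent is negative, so summing over $j$ proves (17).

Similarly, for $|\alpha|\le2$, the norm $\|\partial^\alpha V_j\Gamma_\eta^a(z)\|$ is at most $C_\eta2^{j(2-m/2)}\|a\|_1$ by (14). It is at most $C2^{4j}\|a\|_2$ by (16) and the Cauchy–Schwarz inequality. The interpolated exponent $4-\theta(2+m/2)$ is again negative, which proves (18).

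*Step 4: the contradiction.* Suppose that $f=\|g\|^2$ with $a\in\ell^p$. Approximate $a$ in $\ell^p$, and hence in $\ell^2$, by finitely supported sequences. By (16)–(18), $\Gamma^a_\eta$ has a $C^2$ version for $\eta>0$, and $\Psi_\eta=\|\Gamma_\eta^a\|^2$ has a $C^4$ version for $\eta\ge0$. Moreover $\Psi_0=\Psi$, and
$$\Psi_\eta\to\Psi\quad\text{in }C^4(T^4)\quad\text{as }\eta\to0.\tag{19}$$
Indeed, $\|\Gamma^a_\eta\|^2\to\|\Gamma^a_0\|^2$ in $C^4$ is clear for finitely supported sequences, and it extends to $\ell^p$ by the uniformity in (17).

Fix $\eta>0$. Since $S_\eta$ is a contraction, (12) gives $\|\Gamma^a_\eta(z)\|^2\le\Psi(z)=O(|z|^4)$. As $\Gamma_\eta^a$ is $C^2$, it follows that
$$\Gamma^a_\eta(z)=G_\eta(z)+o(|z|^2)$$
for a Hilbert space valued quadratic form $G_\eta$. The quartic Taylor polynomial of $\Psi_\eta$ at zero is therefore $\|G_\eta\|^2$, a sum of squares.

By (19), these polynomials converge to $Q_\chi$. Sums of squares form a closed cone, so $Q_\chi$ is a sum of squares, contrary to Step 1. **Q.E.D.**

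PROOF OF THEOREM 4. For the field of Theorem 2(a), every element of $\mathcal M_r$ has sup-norm error at least $cr^{-4}$, whatever the data. The lower bound $cN^{-1/2}$ follows from the usual two-point argument, applied to i.i.d. Gaussian fields with variances $1/2$ and $(1+N^{-1/2})/2$. The Kullback–Leibler divergence between these two samples stays bounded.

For the upper bound, let $\tilde f$ be a lag-window estimator built from unbiased sample autocovariances, with a fixed flat-top window equal to one on $|s|_\infty\le q$. It is unbiased, as in Theorem 3 of Politis and Romano (1994). It involves a bounded number of lags, and each sample autocovariance has variance $O(1/N)$ uniformly over $\mathcal G_q$. Hence $E\sup|\tilde f-f|\le CN^{-1/2}$.

From a fixed countable dense subset of $\mathcal M_r$, let $\hat f$ be the first element whose sup-norm distance to $\tilde f$ is within $N^{-1/2}$ of the infimum. Then
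$$\sup|\hat f-f|\le2\sup|\tilde f-f|+\inf_{h\in\mathcal M_r}\sup|f-h|+N^{-1/2},$$
and Theorem 1(a) completes the proof. **Q.E.D.**
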